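\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\J}{\mathcal J}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Ec}{\mathcal E}
\newcommand{\Bc}{\mathcal B}
\newcommand{\eps}{\varepsilon}
\newcommand{\lc}{\lambda_{\mathrm{cc}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Ergodic robust growth with stochastic factors\\ under vanishing transaction costs}
\author{Claude}
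\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Itkin, Koch, Larsson and Teichmann computed the growth rate $\lambda$ that can be guaranteed from the covariance of asset prices $X$ and their joint invariant density with a factor $Y$. They also showed that prescribing the joint covariation of $(X,Y)$ does not raise it. We determine how much of $\lambda$ survives an arbitrarily small bid--ask spread, for smooth inputs and stationary diffusion models. If the joint covariation is not prescribed, the robust growth rate is zero for every positive spread. Suppose instead that it is prescribed, that the price domain is convex, and that finite-energy and recurrence conditions hold. Then, as the spread vanishes, the robust rate converges to the best frictionless rate $\lc$ among portfolios with a concave generating function. This limit can be an arbitrarily small fraction of $\lambda$. Under analogous conditions, and with at least as many factors as assets, knowing only a bound $\rho<1$ on the asset--factor correlations gives the limit $(1-\rho^2)\lc$. All upper bounds hold even for an investor who knows the model.
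\end{abstract}

\section{Introduction}

The subject of this paper is the quantity
\[
\lambda_\eps(\Pi)=\sup_\vartheta\inf_{\P\in\Pi}g_\eps(\vartheta;\P),
\]
where $g_\eps(\vartheta;\P)$ is the asymptotic growth rate of the strategy $\vartheta$ in the model $\P$ when trades are charged a spread of order $\eps$. A model is a joint law for $d$ asset prices $X$ and an $m$-dimensional untraded factor $Y$. Leverage and short sales are allowed as long as the investor remains solvent.

The frictionless problem goes back to Fernholz \cite{F}, who asked for a portfolio theory based on observable quantities. Kardaras and Robertson \cite{KR} solved it when the covariance and the invariant density of $X$ are known. Itkin, Koch, Larsson and Teichmann \cite{IKLT} introduced the factor, with two inputs:
\begin{enumerate}
\item the instantaneous covariance $c_X(x,y)$ of $X$,
\item the invariant density $p(x,y)$ of $(X,Y)$.
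\end{enumerate}
They found that a functionally generated portfolio which ignores $Y$ attains the robust growth rate $\lambda$ \cite[Theorem 5.1]{IKLT}. They also found that the rate is still $\lambda$ if the whole covariance matrix $c$ of $(X,Y)$ is prescribed \cite[Theorem 5.9]{IKLT}. Binkert, Itkin, Mangers Bastian and Teichmann \cite{BIMT} later showed that knowledge of the drift of $Y$ can raise the rate.

The optimal strategies in these papers typically have infinite turnover. It is therefore natural to try to improve the results of \cite{IKLT} to a guarantee of $\lambda-o(1)$ under small transaction costs. We show that this is impossible in general, and we identify what can be guaranteed. Let $\lc$ be the best frictionless rate among portfolios with a positive concave generating function. Our results are as follows.
\begin{center}
\begin{tabular}{lcc}
Models with invariant density $p$ & $\eps=0$ & $\eps\downarrow0$\\ \hline
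all laws, $c$ given & $\lambda$ & $0$\\
stationary diffusions, $c_X$ given & $\lambda$ & $0$\\
stationary diffusions, $c_X$ given, correlations at most $\rho$ & $\lambda$ & $(1-\rho^2)\lc$\\
stationary diffusions, $c$ given & $\lambda$ & $\lc$
\end{tabular}
\end{center}
The inputs are smooth throughout. The two zeros hold for every $\eps>0$. The other entries require the finite-energy and recurrence conditions of Section~\ref{s:ass}. The last two limits also require a convex price domain, and the third requires $m\ge d$.

Thus the two problems of \cite{IKLT}, which have the same value without frictions, separate under an arbitrarily small spread once attention is restricted to diffusions. Moreover, concavity of the generating function appears as a conclusion. Itkin and Larsson \cite{IL} studied the problem defining $\lc$, on the simplex and without a factor, and imposed concavity in order to obtain long-only portfolios. Here $\lc$ is the limiting value over all solvent strategies.

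Concavity is known to arise from other kinds of robustness. Pal and Wong \cite{PW} derived it from pathwise relative arbitrage in discrete time. In superhedging, spreads lead to modified volatilities \cite{K} and to concave envelopes \cite{GRS}. None of these works prescribes an invariant density. The effect of costs on generated portfolios has been studied empirically in \cite{RX}. We know of no earlier solution of the ergodic robust problem with transaction costs.

Our upper bounds use shadow prices, a classical device \cite{CK,GMS}. We use the factor to build a price inside the spread whose averaged covariance differs from that of $X$, and then apply the mechanism of \cite{IKLT} to that price. The lower bound has to be uniform over drifts of arbitrary size. It combines the comparison of a resolvent with that of its symmetric part (see \cite{KLO}), the logarithmic divergence of \cite{PW}, and Nash's twisting construction \cite{N}.

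Section~\ref{s:setup} formulates the problem, Section~\ref{s:heur} explains the idea, and Section~\ref{s:ass} gives the nondegeneracy assumptions. The results are in Section~\ref{s:res}, followed by a discussion and examples. The appendices contain the remaining proofs.

\section{Setup}\label{s:setup}

Let $d,m\ge1$, let $E\subset\R^d$ and $D\subset\R^m$ be nonempty connected open sets, and put $F=E\times D$. The process $Z=(X,Y)$ is the coordinate process on $C([0,\infty);F)$, with its right-continuous filtration. Symmetric matrices are ordered as quadratic forms, and the divergence of a matrix is taken row by row. For a vector-valued map, $\nabla$ denotes the Jacobian. The following assumption is in force throughout.

\begin{assum}[Regularity]\label{a:reg}
The inputs $c_X:F\to\mathbb S^d_{++}$ and $p:F\to(0,\infty)$ are smooth, and $\int_Fp=1$. The averaged covariance $A(x)=\int_Dc_X(x,y)p(x,y)\,dy$ is finite and of class $C^1$.
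\end{assum}

An \emph{extension} of $c_X$ is a smooth map
\[
c=\begin{pmatrix}c_X&c_{XY}\\c_{XY}^\top&c_Y\end{pmatrix}:F\to\mathbb S^{d+m}_{++}.
\]

\begin{defn}[Classes of models]
For an extension $c$, let $\M^c$ be the set of laws of stationary $F$-valued solutions of
\[
dZ_t=b(Z_t)\,dt+c^{1/2}(Z_t)\,dW_t
\]
such that $Z_t$ has density $p$, where $b$ is any locally Lipschitz drift. Let $\M$ be the union of $\M^c$ over all extensions. For $\rho\in[0,1)$, let $\M_\rho$ be the union over the extensions satisfying
\begin{equation}\label{e:rho}
c_{XY}c_Y^{-1}c_{XY}^\top\le\rho^2c_X,\qquad\text{equivalently}\qquad c\ge\diag((1-\rho^2)c_X,0).
\end{equation}
\end{defn}

Condition \eqref{e:rho} bounds by $\rho$ the instantaneous correlation between any portfolio and any linear combination of factors. Every law in $\M$ is ergodic, since $c$ is nondegenerate and $F$ is connected.

The class $\Pi_0$ of \cite{IKLT} is larger than $\M$. It consists of all laws under which $X$ is a semimartingale with $d\langle X\rangle=c_X(Z)dt$, the laws of the $X_t$ are tight, and $T^{-1}\int_0^Th(Z_t)dt\to\int_Fhp$ almost surely for all locally bounded $h\in L^1(p)$. Let $\Pi_0^c$ be the subclass under which $Z$ is a semimartingale with $d\langle Z\rangle=c(Z)dt$. The classes $\Pi_K$ and $\Pi_K^c$ of \cite{IKLT} contain $\Pi_0^c$.

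Fix continuous functions $s_1,\dots,s_d:E\to(0,1]$. Asset $i$ is bought at $X^i+\eps s_i(X)$ and sold at $X^i-\eps s_i(X)$. This covers constant spreads, and also proportional costs on the simplex. A \emph{strategy} $\vartheta$ is an adapted c\`adl\`ag $\R^d$-valued process of finite variation with $\vartheta_{0-}=0$, which records numbers of shares. Its cash account and liquidation value are
\[
\vartheta^0_t=1-\int_{[0,t]}X^\top d\vartheta-\eps\sum_i\int_{[0,t]}s_i(X)\,|d\vartheta^i|,\qquad
V_t=\vartheta_t^0+\vartheta_t^\top X_t-\eps\sum_is_i(X_t)|\vartheta^i_t|.
\]

\begin{defn}[Growth rates]
If $V_t>0$ for all $t$, $\P$-almost surely, set
\[
g_\eps(\vartheta;\P)=\sup\Big\{\gamma\in\R:\lim_{T\to\infty}\P(\log V_T\ge\gamma T)=1\Big\}.
\]
Otherwise set $g_\eps(\vartheta;\P)=-\infty$. The lower and upper values of a class $\Pi$ are
\[
\lambda_\eps(\Pi)=\sup_\vartheta\inf_{\P\in\Pi}g_\eps(\vartheta;\P),\qquad
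\bar\lambda_\eps(\Pi)=\inf_{\P\in\Pi}\sup_\vartheta g_\eps(\vartheta;\P).
\]
\end{defn}

We have $0\le\lambda_\eps\le\bar\lambda_\eps$. An upper bound on $\bar\lambda_\eps$ applies even if the model is disclosed to the investor.

\section{Heuristic argument}\label{s:heur}

This section is motivation only. Without frictions, the portfolio generated by a suitable $G>0$ grows in every model of $\Pi_0$ at the rate
\begin{equation}\label{e:Gamma}
\Gamma(G)=-\frac12\int_E\frac{\tr(A\nabla^2G)}{G};
\end{equation}
see \cite[Section 3]{IKLT}. This rate is earned from quadratic variation. An investor who pays a spread can do no better than one who trades freely at some price $S$ inside the spread, and the quadratic variation of $S$ need not be close to that of $X$.

For example, $S=X+n^{-1}\sin(nY^1)\sigma(X,Y)$ is uniformly close to $X$. Its averaged covariance is close to $A+B$, where $B\ge0$ is essentially arbitrary. If $\nabla^2G$ has a positive eigenvalue somewhere, a large $B$ destroys the rate \eqref{e:Gamma}. If $G$ is concave, $B$ can only help.

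When $c$ is fixed, the models in $\M^c$ differ by divergence-free fluxes. Such fluxes enhance diffusion and do not suppress it (compare \cite{FP}), so concave generating functions should keep their rate. When $c$ is free, the factor can be given a martingale part close to $n$ times that of $X$. Then $X-Y/n$ is almost free of noise, and no growth should remain.

\section{Nondegeneracy assumptions}\label{s:ass}

For an extension $c$ write
\[
b^0=\frac{\dv(cp)}{2p}=(b^0_X,b^0_Y),\qquad \xi=c_X^{-1}b_X^0,\qquad \Ec(f)=\int_F\nabla f^\top c\nabla f\,p .
\]
For maps $F\to\R^d$ we use the inner product $\langle\theta,\theta'\rangle=\int_F\theta^\top c_X\theta'p$ and its norm $\|\cdot\|$.

\begin{assum}[Finite energy and recurrence]\label{a:nd}
The extension $c$ satisfies $\|\xi\|<\infty$. There are $\varphi_n\in C_c^\infty(E;[0,1])$ and $\psi_n\in C_c^\infty(D;[0,1])$, converging pointwise to $1$, such that
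\[
\int_E\nabla\varphi_n^\top A\nabla\varphi_n+\int_F\nabla\psi_n^\top c_Y\nabla\psi_n\,p\to0 .
\]
\end{assum}

This follows from items (iv) and (vi) of either Assumption 4.1 or Assumption 5.7 in \cite{IKLT}. It is preserved when $c$ and $p$ are changed smoothly on a compact subset of $F$. It implies $\Ec(\chi_n)\to0$ for $\chi_n=\varphi_n\psi_n$.

\begin{lem}\label{l:flux}
Suppose that some $\chi_n\in C_c^\infty(F;[0,1])$ satisfy $\chi_n\to1$ and $\Ec(\chi_n)\to0$. For every divergence-free $j\in C_c^\infty(F;\R^{d+m})$, the drift $b^0+j/p$ defines a law in $\M^c$. For $j=0$ this law is reversible.
\end{lem}

\begin{proof}
The drift $b^0$ gives the $p$-symmetric diffusion associated with $\frac12\Ec$. The existence of the $\chi_n$ implies that it is recurrent \cite[Theorem 1.6.3]{FOT}. Recurrence is equivalent to almost sure hitting of a smooth relatively compact subdomain, so it is unaffected by a change of drift inside such a subdomain. The generator $L$ with drift $b^0+j/p$ satisfies $L^*p=-\dv j=0$. For a recurrent diffusion, a positive solution of this equation is an invariant density \cite[Chapter 4]{P}.
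\end{proof}

\begin{lem}\label{l:div}
Under Assumption~\ref{a:nd}, $\frac12\dv A=\int_Dc_X\xi\,p\,dy$ almost everywhere.
\end{lem}

\begin{proof}
For $\zeta\in C_c^\infty(E;\R^d)$, integration by parts gives
\[
2\langle\chi_n\zeta,\xi\rangle=-\int_F\chi_n\tr(c_X\nabla\zeta)p-\int_F(\zeta,0)^\top c\nabla\chi_n\,p .
\]
The last integral is at most $\|\zeta\|\Ec(\chi_n)^{1/2}$ in absolute value. In the limit we obtain $2\langle\zeta,\xi\rangle=-\int_E\tr(A\nabla\zeta)$.
\end{proof}

Let $\Hc$ be the Hilbert space of $\phi\in W^{1,2}_{\rm loc}(E)$, modulo constants, with $\|\nabla\phi\|^2=\int_E\nabla\phi^\top A\nabla\phi<\infty$. For a symmetric $C^1$ matrix field $M$ that equals a constant multiple of $A$ outside a compact set, define
\[
\J_M(\phi)=\frac12\int_E\big(\dv M^\top\nabla\phi-\nabla\phi^\top M\nabla\phi\big),\qquad\Lambda(M)=\sup_{\phi\in\Hc}\J_M(\phi).
\]
Under Assumption~\ref{a:nd}, Lemma~\ref{l:div} gives
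\begin{equation}\label{e:JA}
\J_A(\phi)=\langle\nabla\phi,\xi\rangle-\tfrac12\|\nabla\phi\|^2 .
\end{equation}
Hence $\J_A$ has a unique maximizer $\hat\phi$. We set
\[
\lambda=\Lambda(A)=\tfrac12\|\nabla\hat\phi\|^2,\qquad
\lc=\sup\{\J_A(\phi):\phi\in\Hc,\ e^\phi\text{ concave}\},
\]
the latter for convex $E$. Here $\hat\phi$ and $\lambda$ are those of \cite[Theorem 5.1 and Proposition 5.2]{IKLT}, and $\lc$ has the form of the value in \cite[Theorem 3.3]{IL}. We have $\lambda-\J_A(\phi)=\frac12\|\nabla\phi-\nabla\hat\phi\|^2$. The concavity constraint is closed in $\Hc$, because it is preserved under almost everywhere convergence. Therefore
\begin{equation}\label{e:iff}
\lc=\lambda\quad\text{if and only if}\quad e^{\hat\phi}\text{ is concave}.
\end{equation}

\section{Results}\label{s:res}

\subsection{The case of unspecified joint covariation}

The first result needs only Assumption~\ref{a:reg}.

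\begin{thm}[No robust growth]\label{t:zero}
For all $\eps,\eta>0$ there are an extension $c$ and a reversible law $\P\in\M^c$ such that $g_\eps(\vartheta;\P)\le\eta$ for every strategy $\vartheta$. Hence $\lambda_\eps(\M)=\bar\lambda_\eps(\M)=0$ for every $\eps>0$.
\end{thm}

The proof is in Appendix~\ref{A}. Applying the theorem with one additional, hidden factor settles the question for the classes of \cite{IKLT}.

\begin{cor}\label{c:zero}
For every extension $c$, every class $\Pi\supset\Pi_0^c$ and every $\eps>0$, we have $\lambda_\eps(\Pi)=\bar\lambda_\eps(\Pi)=0$.
\end{cor}

\begin{proof}
Treat all coordinates of $Z$ as assets, with covariance $c(z)$ and with $s_i=1$ for $i>d$. Add a factor with values in $(0,1)$, and take $p(z)$ as the joint density on $F\times(0,1)$. Theorem~\ref{t:zero} gives a stationary ergodic diffusion in which no strategy grows faster than $\eta$. Its $Z$-marginal belongs to $\Pi_0^c$.
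\end{proof}

\subsection{The case of specified joint covariation}

\begin{thm}[Main result]\label{t:main}
Let $E$ be convex and let the extension $c$ satisfy Assumption~\ref{a:nd}. Then
\[
\bar\lambda_\eps(\M^c)\le\lc\quad\text{for every }\eps>0,\qquad\text{and}\qquad\lim_{\eps\downarrow0}\lambda_\eps(\M^c)=\lc .
\]
The limit equals $\lambda$ if and only if $e^{\hat\phi}$ is concave.
\end{thm}

A bound on correlations interpolates between the two theorems.

\begin{thm}[Bounded correlation]\label{t:rho}
Let $E$ be convex, $m\ge d$ and $\rho\in[0,1)$. Suppose that some block diagonal extension satisfies Assumption~\ref{a:nd}. Then
\[
\bar\lambda_\eps(\M_\rho)\le(1-\rho^2)\lc\quad\text{for every }\eps>0,\qquad\text{and}\qquad\lim_{\eps\downarrow0}\lambda_\eps(\M_\rho)=(1-\rho^2)\lc .
\]
\end{thm}

Without frictions both classes have value $\lambda$; see Remark~\ref{r:free}. The upper bounds come from the next two propositions. Let $\Bc$ be the convex cone of finite sums $\sum_ka_ka_k^\top$ with $a_k\in C_c^\infty(E;\R^d)$.

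\begin{prop}[Changing the covariance inside the spread]\label{p:up}
Let $c$ satisfy Assumption~\ref{a:nd}, and let $B\in\Bc$ and $\eps>0$.
\begin{enumerate}
\item[(i)] We have $\bar\lambda_\eps(\M^c)\le\Lambda(A+B)$.
\item[(ii)] If $c$ is block diagonal and $m\ge d$, then $\bar\lambda_\eps(\M_\rho)\le(1-\rho^2)\Lambda(A+B)$.
\end{enumerate}
\end{prop}

\begin{prop}[Duality]\label{p:dual}
If $E$ is convex and Assumption~\ref{a:nd} holds, then $\inf_{B\in\Bc}\Lambda(A+B)\le\lc$.
\end{prop}

For the lower bounds, let $E$ be convex, let $E_r$ be its open $r$-neighbourhood, and let $U$ be the largest linear subspace with $E+U=E$. Positive concave functions are constant along $U$. Call $G$ \emph{regular} if, for some $r>0$, it is smooth, positive and concave on $E_r$, with $-\nabla^2G$ positive definite on $U^\perp$. Then $\Gamma(G)\in[0,\infty]$ is defined by \eqref{e:Gamma}.

\begin{lem}[Approximation]\label{l:app}
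If $E$ is convex and Assumption~\ref{a:nd} holds, then $\lc\le\sup\{\Gamma(G):G\text{ regular}\}$.
\end{lem}

We identify a portfolio with its value as an affine function of the price. At price $x$, the portfolio of unit wealth generated by a regular $G$ is
\[
\pi_x(x')=1+\nabla\log G(x)^\top(x'-x).
\]
Put $C_G=\sqrt d/r$, $\nu=\eps^{-1/2}$ and $\alpha=1-2C_G\eps$, with $\eps$ so small that $\alpha>0$. Define affine functions $l_t$ by a pathwise linear differential equation, and hold their gradients:
\begin{equation}\label{e:strat}
l_0=\alpha\pi_{X_0},\qquad\dot l_t=\nu\big(\alpha\,l_t(X_t)\,\pi_{X_t}-l_t\big),\qquad\vartheta^{G,\eps}_t=\nabla l_t .
\end{equation}
This strategy trades towards a target at a constant rate, a rule familiar from \cite{GP}. The factor $\alpha$ pays for the spread.

\begin{prop}[Uniform guarantee]\label{p:low}
Let $E$ be convex and $G$ regular. Let $\underline c$ be a smooth positive semidefinite matrix field on $F$ with upper left block $\gamma c_X$, where $\gamma\in(0,1]$. Let $\Pi$ be the union of $\M^c$ over all extensions $c\ge\underline c$. Then
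\[
\liminf_{\eps\downarrow0}\ \inf_{\P\in\Pi}g_\eps(\vartheta^{G,\eps};\P)\ge\gamma\,\Gamma(G).
\]
\end{prop}

These four statements are proved in Appendices~\ref{B} and~\ref{C}.

\begin{proof}[Proof of Theorems~\ref{t:main} and~\ref{t:rho}]
The upper bounds follow from Propositions~\ref{p:up} and~\ref{p:dual}. For the lower bounds, combine Lemma~\ref{l:app} with Proposition~\ref{p:low}. Take $\underline c=c$ for Theorem~\ref{t:main} and $\underline c=\diag((1-\rho^2)c_X,0)$ for Theorem~\ref{t:rho}. The criterion for equality with $\lambda$ is \eqref{e:iff}.
\end{proof}

\section{Discussion}

\subsection{The role of the factor}

The strategy \eqref{e:strat} does not use $Y$, $c_{XY}$ or $c_Y$. In this respect the conclusion of \cite{IKLT} persists. The joint covariation enters through the size of spread that the guarantee tolerates. If $\lc>0$, each $c$ in Theorem~\ref{t:main} permits positive robust growth for all small spreads. By Theorem~\ref{t:zero}, no spread is small enough to give a positive guarantee common to all extensions.

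The Markov property of $(X,Y)$ matters too. The proof of Corollary~\ref{c:zero} shows that one omitted scalar factor removes the guarantee. That factor does not enter the covariance of $Z$, and it is independent of $Z$ under the invariant law.

\subsection{Scope of the results}

The worst-case models depend on $\eps$, and their coefficients vary on small scales. The results are therefore compatible with continuity at $\eps=0$ in any fixed model. We do not obtain a convergence rate or an optimal strategy for fixed $\eps$ in Theorems~\ref{t:main} and~\ref{t:rho}. If $m<d$, the lower bound in Theorem~\ref{t:rho} still holds, but we do not claim that it is sharp.

\section{Examples}

\subsection{Prices on the whole space}

If $E=\R^d$, every positive concave function is constant, so $\lc=0$. Thus $\lambda_\eps(\M^c)=0$ for all $\eps>0$ whenever $c$ satisfies Assumption~\ref{a:nd}. For instance, take $D=\R^m$, $c=I$ and $p$ standard normal. Then $\xi=-x/2$ and $\lambda=d/8$, and any spread removes the whole of this guarantee.

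\subsection{One-dimensional Beta densities}

Take the example of \cite[Section 7.5]{IKLT} with $q_1=q_2=0$, $a_1=a_2$ and $b_1=b_2$. The conditions of Assumption~\ref{a:nd} are verified there for a diagonal extension. Here $E=D=(0,1)$, and $e^{\hat\phi}=\sqrt A$ is proportional to $(x(1-x))^k$ with $k=(a_1+b_1-1)/2>1/2$. By \eqref{e:iff}, $\lc=\lambda$ exactly when $k\le1$.

For $k>1$ let $h$ be the least concave majorant of $\sqrt A$. It equals $\sqrt A$ on $[x_*,1-x_*]$, where $x_*=(k-1)/(2k-1)$. It is linear on the two remaining intervals and vanishes at $0$ and $1$. For regular $G=e^\phi$,
\[
\Gamma(G)\le-\frac12\int_0^1h^2\frac{G''}G=\int_0^1\Big(hh'\phi'-\frac12h^2\phi'^2\Big)\le\frac12\int_0^1h'^2 .
\]
Since $h''=0$ where $h^2\ne A$, we also have $\J_A(\log h)=-\frac12\int Ah''/h=\frac12\int h'^2$. By Lemma~\ref{l:app},
\[
\lc=\frac12\int_0^1h'^2,\qquad\text{whereas}\qquad\lambda=\frac12\int_0^1\big((\sqrt A)'\big)^2 .
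\]
For $k=2$ this gives $\lc/\lambda=221/243$. For $k\ge2$ we have $|h'|\le3\sqrt{A(1/2)}$, while $\sqrt A$ falls by a factor of at least $e$ between $1/2$ and $1/2+1/(2\sqrt k)$. Hence $\lc/\lambda=O(k^{-1/2})$. The fraction of $\lambda$ that survives tends to zero as the invariant density concentrates.

\appendix

\section{Proof of Theorem~\ref{t:zero}}\label{A}

We fill most of $F$ with small balls and make the noise almost tangent to their boundaries. The price then rarely moves by an amount comparable with the spread.

\emph{Step 1: cells.} Choose a locally finite family of open sets $O_j\Subset E$, points $x_j$, and functions $f_j\in C_c^\infty(O_j;[0,1])$, such that the interiors of the sets $\{f_j=1\}$ cover $E$ and
\begin{equation}\label{e:cell}
|x^i-x_j^i|\le\tfrac\eps2s_i(x)\qquad\text{for }x\in\overline{O_j},\ i\le d .
\end{equation}
Tile $E$ by a locally finite family of closed cubes $Q_l\subset E$ with disjoint interiors, so small that each cube meeting $\supp f_j$ lies in $O_j$. The maximal dyadic cubes of side at most one with these properties will do. Put $w_l=\sup_{Q_l}(\sum_j|\nabla f_j|)^2$, and choose $\delta_l>0$ with $\sum_lw_l\delta_l\le\eta/(8\log3)$.

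Choose $\psi_n\in C_c^\infty(D;[0,1])$ that equal $1$ on any given compact set for large $n$. The function $\kappa_0=(1+\sum_n|\nabla\psi_n|^2)^{-1}$ is smooth and positive, and $\int_F\kappa_0|\nabla\psi_n|^2p\to0$.

\emph{Step 2: the covariance.} Fix a cube $Q=Q_l$. The measure $\tr(c_X)p\,dz$ is finite on $Q\times D$. By Vitali's covering theorem, there are finitely many disjoint closed balls in $\operatorname{int}Q\times D$, with centres $(\bar x_k,\bar y_k)$, and smooth radial functions $0\le h_k\le1$ supported in them, such that $h=\sum_kh_k$ satisfies
\[
\int_{Q\times D}(1-h)^2\tr(c_X)p\le\delta_l/4 .
\]
For $t>0$ define on $Q\times D$
\[
u=x-\sum_kh_k\,(x-\bar x_k),\qquad\beta=-\frac{\nabla_yh\,\nabla_xh^\top}{t+|\nabla_yh|^2},\qquad\kappa=\frac{t\kappa_0}{t+|\nabla_yh|^2},
\]
\[
c=\begin{pmatrix}I\\ \beta\end{pmatrix}c_X\begin{pmatrix}I\\ \beta\end{pmatrix}^{\!\top}+\diag(0,\kappa I).
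\]
Then $u$ takes values in $Q$, and $c$ is positive definite with upper left block $c_X$. Moreover,
\[
\nabla h^\top c\nabla h\le\Big(\frac t{t+|\nabla_yh|^2}\Big)^2\nabla_xh^\top c_X\nabla_xh+t .
\]
Since $h_k$ is radial, in the $k$th ball $\nabla_xh\ne0$ implies $\nabla_yh\ne0$, except on the null set $\{y=\bar y_k\}$. By dominated convergence, $\int\nabla h^\top c\nabla h\,p\to0$ as $t\to0$. We also have
\[
\tr(\nabla u\,c\,\nabla u^\top)\le2(1-h)^2\tr c_X+2\operatorname{diam}(Q)^2\,\nabla h^\top c\nabla h .
\]
We can therefore fix $t$ so that $\int_{Q\times D}\tr(\nabla u\,c\,\nabla u^\top)p\le\delta_l$.

Outside the balls, $u=x$ and $c=\diag(c_X,\kappa_0I)$. Doing this for every cube thus gives a smooth map $u:F\to E$ and an extension $c$. The function $q$ that equals $w_l\tr(\nabla u\,c\,\nabla u^\top)$ on $Q_l\times D$ satisfies
\begin{equation}\label{e:small}
\sum_j\Ec(f_j\circ u)\le\int_Fqp\le\frac\eta{8\log3}.
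\end{equation}

\emph{Step 3: recurrence.} Let $\varphi_N=1-\prod_{j\le N}(1-f_j)$. Near any given point, $\varphi_N=1$ for large $N$. The integrand of $\Ec(\varphi_N\circ u)$ is dominated by $qp$, so $\Ec(\varphi_N\circ u)\to0$. The function $\varphi_N\circ u$ vanishes unless $x\in\bigcup_{j\le N}O_j$, and only finitely many balls lie over this set. For fixed $N$ and large $n$, the gradient $\nabla\psi_n$ vanishes on these balls. Hence
\[
\Ec\big((\varphi_N\circ u)\psi_n\big)\le2\Ec(\varphi_N\circ u)+2\int_F\kappa_0|\nabla\psi_n|^2p .
\]
A diagonal sequence satisfies the hypothesis of Lemma~\ref{l:flux}. Let $\P\in\M^c$ be the resulting reversible law and $L$ its generator.

\emph{Step 4: counting moves.} We use the forward--backward argument of Lyons and Zheng \cite{LZ}. For $f=f_j\circ u$ let $N_t=f(Z_t)-f(Z_0)-\int_0^tLf(Z_r)dr$. This is a martingale with $\E\langle N\rangle_T=T\Ec(f)$. Let $\hat N$ be the same functional of $(Z_{T-t})_{t\le T}$, so that $\hat N$ has the same law as $N$ on $[0,T]$. For $r<t\le T$,
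\[
2\big(f(Z_t)-f(Z_r)\big)=(N_t-N_r)-(\hat N_{T-r}-\hat N_{T-t}).
\]
If $f(Z)$ changes by $1$ over $[r,t]$, one of these two increments has size at least $1$. Consider the successive times at which $N$ has moved by $1/2$. The expected number of them in $(0,T]$ is at most $4T\Ec(f)$, and every interval $(r,t]$ with $|N_t-N_r|\ge1$ contains one. The same holds for $\hat N$. So the maximal number of nonoverlapping subintervals of $[0,T]$ over which $f(Z)$ changes by $1$ has expectation at most $8T\Ec(f)$.

Put $\tau_0=0$. Given $\tau_k$, let $j_k$ be the first index with $f_{j_k}(u(Z_{\tau_k}))=1$, and let $\tau_{k+1}$ be the next time at which $f_{j_k}(u(Z))=0$. By \eqref{e:small}, the count $K_T=\#\{k\ge1:\tau_k\le T\}$ satisfies $\E K_T\le\eta T/\log3$. The points $u(Z_t)$ and $X_t$ lie in a common cube, so $X_t\in\overline{O_{j_k}}$ on $[\tau_k,\tau_{k+1}]$.

\emph{Step 5: wealth.} Let $\vartheta$ satisfy $V>0$, and put $v_t(x)=\vartheta_t^0+\vartheta_t^\top x$. By \eqref{e:cell}, the constant price $x_{j_k}$ lies inside the spread on $[\tau_k,\tau_{k+1}]$. On that interval $v_t(x_{j_k})$ is therefore nonincreasing and at least $V_t$. Similarly, $v_0(x_{j_0})\le1$.

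At $t=\tau_{k+1}$ put $C=\eps\sum_is_i(X_t)|\vartheta_t^i|$. Both $v_t(x_{j_k})$ and $v_t(x_{j_{k+1}})$ lie in $[V_t+C/2,\,V_t+3C/2]$, so their ratio is at most $3$. It follows that $V_T\le3^{K_T}$. For $\gamma>0$, Markov's inequality gives $\P(\log V_T\ge\gamma T)\le\eta/\gamma$. Hence $g_\eps(\vartheta;\P)\le\eta$. \qed

\section{Proofs of the upper bounds}\label{B}

Call $u:F\to\R^d$ a \emph{shadow map} if $u-x\in C_c^\infty(F;\R^d)$, the operator norm of $\nabla_xu-I$ is everywhere less than one, and $|u^i-x^i|\le\eps s_i(x)$ for all $i$. Extended by the identity, each $u(\cdot,y)$ is a diffeomorphism of $\R^d$ that fixes $\R^d\setminus E$. Thus $\Psi(x,y)=(u(x,y),y)$ is a diffeomorphism of $F$. Define
\[
\tilde c=(\nabla\Psi\,c\,\nabla\Psi^\top)\circ\Psi^{-1},\qquad\tilde p=\frac p{\det\nabla_xu}\circ\Psi^{-1},\qquad A^u=\int_D\tilde c_X\tilde p\,dy .
\]

The next lemma uses the observation of \cite{IKLT} that the drift of $Y$ can be chosen to make the factor useless. Approximate worst-case models suffice for us, so no modification of the covariance is needed.

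\begin{lem}\label{l:shadow}
If $c$ satisfies Assumption~\ref{a:nd} and $u$ is a shadow map, then $\bar\lambda_\eps(\M^c)\le\Lambda(A^u)$.
\end{lem}

\begin{proof}
The pair $(\tilde c,\tilde p)$ agrees with $(c,p)$ off a compact set. It therefore satisfies Assumptions~\ref{a:reg} and~\ref{a:nd}, with the same space $\Hc$. In this proof $\tilde b^0$, $\tilde\xi$ and the inner product refer to $(\tilde c,\tilde p)$.

For divergence-free $j\in C_c^\infty(F;\R^{d+m})$, Lemma~\ref{l:flux} gives a stationary diffusion with covariance $\tilde c$, density $\tilde p$ and drift $\tilde b^0+j/\tilde p$. Its image under $\Psi^{-1}$ is a law $\P^j\in\M^c$. Under $\P^j$, the process $S=u(Z)$ has covariance $\tilde c_X(\Psi(Z))$ and drift $(\tilde c_X\theta_j)(\Psi(Z))$, where
\[
\theta_j=\tilde\xi+\tilde c_X^{-1}j_X/\tilde p .
\]
Since $S$ lies inside the spread, every strategy with $V>0$ satisfies
\[
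0<V_t\le\vartheta_t^0+\vartheta_t^\top S_t\le1+\int_0^t\vartheta_{r-}^\top dS_r .
\]
Let $V^*$ be the stochastic exponential of $\int\theta_j(\Psi(Z))^\top dS$. By It\^o's formula, the right-hand side above divided by $V^*$ is a positive local martingale. So $\P^j(V_T\ge e^{\delta T}V_T^*)\le e^{-\delta T}$ for $\delta>0$. The ergodic theorem and the strong law for martingales give $T^{-1}\log V_T^*\to\frac12\|\theta_j\|^2$. Hence $g_\eps(\vartheta;\P^j)\le\frac12\|\theta_j\|^2$.

The fields $\tilde c_X^{-1}j_X/\tilde p$ form a linear space $\mathcal N$. A field $\theta$ of finite norm is orthogonal to $\mathcal N$ exactly when $(\theta,0)$ annihilates all divergence-free test fields. By de Rham's theorem \cite[Chapter I, \S1]{T}, this means that $(\theta,0)$ is the gradient of a function in $W^{1,2}_{\rm loc}(F)$. That function does not depend on $y$, because $D$ is connected. Thus $\mathcal N^\perp=\{\nabla\phi:\phi\in\Hc\}$. Orthogonal projection and \eqref{e:JA} give
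\[
\inf_j\tfrac12\|\theta_j\|^2=\sup_{\phi\in\Hc}\big(\langle\nabla\phi,\tilde\xi\rangle-\tfrac12\|\nabla\phi\|^2\big)=\Lambda(A^u).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:up}]
We first record a continuity property. Suppose that the fields $M_n-A$ are supported in a fixed compact set, that $M_n-M\to0$ in $C^1$, and that $M\ge tA$ for some $t>0$. Then
\[
|\J_{M_n}(\phi)-\J_M(\phi)|\le o(1)(1+\|\nabla\phi\|^2),\qquad\J_M(\phi)\le C\|\nabla\phi\|-\tfrac t2\|\nabla\phi\|^2,
\]
uniformly in $\phi$. It follows that $\Lambda(M_n)\to\Lambda(M)$. Below, $O(1/n)$ denotes a term with support in a fixed compact subset of $F$ that is uniformly of order $1/n$ together with its $x$-gradient.

(i) Write $B=\sum_ka_ka_k^\top$. Choose nonzero $\omega_k\in C_c^\infty(D)$ with disjoint supports, and set
\[
\sigma(x,y)=\sum_k\omega_k(y)a_k(x)\Big(\frac12\int_D\omega_k(y')^2(c_Y^{11}p)(x,y')\,dy'\Big)^{-1/2}.
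\]
Then $\frac12\int_Dc_Y^{11}\sigma\sigma^\top p\,dy=B$. For large $n$, the map $u_n=x+n^{-1}\sin(ny^1)\sigma$ is a shadow map. With $e_1$ the first unit vector of $\R^m$,
\[
\nabla u_n=\big(I,\ \cos(ny^1)\sigma e_1^\top\big)+O(1/n).
\]
The change of variables leaves $y$ fixed, and it differs from the identity by order $1/n$ together with all its $x$-derivatives. Therefore
\[
\tilde c_X\tilde p=\Big(c_X+\cos(ny^1)\big(c_{XY}e_1\sigma^\top+\sigma e_1^\top c_{XY}^\top\big)+\cos^2(ny^1)\,c_Y^{11}\sigma\sigma^\top\Big)p+O(1/n).
\]
Write $\cos^2(ny^1)=\frac12+\frac12\cos(2ny^1)$ and integrate over $D$. Integration by parts in $y^1$ shows that the oscillating terms tend to zero in $C^1$. Thus $A^{u_n}-(A+B)\to0$ in $C^1$, and Lemma~\ref{l:shadow} gives (i).

(ii) Let $\iota$ be the $m\times d$ matrix of the inclusion $\R^d\to\R^m$, and fix $\chi\in C_c^\infty(F;[0,1])$. Define
\[
c^n=\diag\big((1-\rho^2)c_X,\,c_Y\big)+\begin{pmatrix}\rho I\\ n\chi\iota\end{pmatrix}c_X\begin{pmatrix}\rho I\\ n\chi\iota\end{pmatrix}^{\!\top}.
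\]
This extension satisfies \eqref{e:rho}. It equals $c$ off $\supp\chi$, so it satisfies Assumption~\ref{a:nd}. Choose $\sigma'\in C_c^\infty(F;\R^d)$ equal to $\iota^\top y$ near $\supp\chi$. Construct $\sigma$ as in (i) for $(1-\rho^2)B$, placing the $\omega_k$ so that $\sigma$ and $\sigma'$ have disjoint supports. For large $n$,
\[
u_n=x+n^{-1}\big(\sin(ny^1)\sigma-\rho\sigma'\big)
\]
is a shadow map. Near $\supp\chi$ we have $\nabla u_n=(I,-\rho\iota^\top/n)$, and elsewhere $c^n=c$. Hence on $\supp\sigma'$,
\[
\nabla u_n\,c^n\,\nabla u_n^\top=(1-\rho^2)c_X+\rho^2(1-\chi)^2c_X+O(1/n).
\]
On $\supp\sigma$ the computation in (i) applies. So $A^{u_n}$, computed with $c^n$, converges in the above sense to $(1-\rho^2)(A+B)+\rho^2A_\chi$, where $A_\chi=\int_D(1-\chi)^2c_Xp\,dy$. Since $\J_M$ is linear in $M$, Lemma~\ref{l:shadow} yields
\[
\bar\lambda_\eps(\M_\rho)\le(1-\rho^2)\Lambda(A+B)+\rho^2\Lambda(A_\chi).
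\]
As $c$ is block diagonal, $\frac12\dv_x(c_Xp)=c_X\xi p$. Apply Lemma~\ref{l:div} to $A$ and differentiate $A_\chi-A$ under the integral sign. This gives
\[
\J_{A_\chi}(\phi)=\big\langle(1-\chi)\nabla\phi,\,(1-\chi)\xi-\nabla_x\chi\big\rangle-\tfrac12\|(1-\chi)\nabla\phi\|^2\le\tfrac12\|(1-\chi)\xi-\nabla_x\chi\|^2 .
\]
By Assumption~\ref{a:nd}, the last expression tends to zero along $\chi=\varphi_k\psi_k$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:dual}]
Let $v=\inf_{B\in\Bc}\Lambda(A+B)\in[0,\lambda]$. Each $\J_{A+B}$ is continuous and concave on $\Hc$, and tends to $-\infty$ at infinity. The sets $\{\J_{A+B}\ge v\}$ are therefore weakly compact. Given $B_1,\dots,B_k\in\Bc$, let $t$ range over the unit simplex of $\R^k$. The minimax theorem for continuous concave--convex functions with one compact domain \cite{S} gives
\[
\max_{\phi\in\Hc}\min_i\J_{A+B_i}(\phi)=\min_t\Lambda\Big(A+\sum_it_iB_i\Big)\ge v .
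\]
So these sets have the finite intersection property, and some $\phi$ belongs to all of them. Since $\Bc$ is a cone, $\J_A(\phi)\ge v$ and $\J_B(\phi)\ge0$ for every $B\in\Bc$.

It remains to show that $e^\phi$ is concave. Let $k_\delta$ be a mollifier of radius $\delta$ that is the square of a test function, and put $\phi_\delta=\phi*k_\delta$. For $x_0\in E$ at distance more than $\delta$ from $\partial E$ and $a\in\R^d$, take $B=k_\delta(x_0-\cdot)aa^\top$. By Jensen's inequality,
\[
0\le2\J_B(\phi)=-\partial_a^2\phi_\delta(x_0)-\big((\partial_a\phi)^2*k_\delta\big)(x_0)\le-\big(\partial_a^2\phi_\delta+(\partial_a\phi_\delta)^2\big)(x_0).
\]
Thus $e^{\phi_\delta}$ is concave on the convex set of such $x_0$. Letting $\delta\to0$ shows that $e^\phi$ has a concave version. Hence $v\le\J_A(\phi)\le\lc$.
\end{proof}

\begin{remark}[The frictionless value]\label{r:free}
Let $c$ satisfy Assumption~\ref{a:nd}. Without frictions, every class $\Pi$ with $\M^c\subset\Pi\subset\Pi_0$ has value $\lambda$. The proof of Lemma~\ref{l:shadow} with $u=x$ gives the upper bound. Conversely, for $\phi\in C_c^\infty(E)$, It\^o's formula and the ergodic property show that the portfolio generated by $e^\phi$ grows at rate $\Gamma(e^\phi)=\J_A(\phi)$ throughout $\Pi_0$. Such $\phi$ are dense in $\Hc$: truncate, multiply by $\varphi_n$, and mollify.
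\end{remark}

\section{Proofs of the lower bounds}\label{C}

\begin{proof}[Proof of Lemma~\ref{l:app}]
Let $\phi\in\Hc$ with $G=e^\phi$ concave, and fix $x_0\in E$. For $t\in(0,1)$, the function $G(x_0+t(x-x_0))$ is positive and concave on some $E_r$. Mollify it and add a small multiple of $\sum_i\sqrt{1+a_i}$, where the $a_i$ are finitely many affine functions, positive on $E$, whose gradients span $U^\perp$. They exist because $E$ is the intersection of the open half-spaces containing it. In this way we obtain regular functions $G_k$ that converge to $G$ locally uniformly. By concavity, their gradients are locally bounded and converge almost everywhere. Hence
\[
\Gamma(G_k)\ge-\frac12\int_E\varphi_n\frac{\tr(A\nabla^2G_k)}{G_k}=\J_{\varphi_nA}(\log G_k)\longrightarrow\J_{\varphi_nA}(\phi)\qquad(k\to\infty).
\]
Finally, $\J_{\varphi_nA}(\phi)\to\J_A(\phi)$ by dominated convergence and $\|\nabla\varphi_n\|\to0$.
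\end{proof}

Now fix a regular $G$. Put $H=-\nabla^2G/G$ and
\[
R(x',x)=\log\frac{G(x)\pi_x(x')}{G(x')}\ge0 ,
\]
which is the logarithmic divergence of \cite{PW}. Let $\tau$ be an exponential time of rate $\nu$, independent of $Z$.

\begin{lem}\label{l:growth}
For every $\P\in\M$ we have $g_\eps(\vartheta^{G,\eps};\P)\ge\nu\log\alpha+\nu\,\E[R(X_\tau,X_0)]$.
\end{lem}

\begin{proof}
Put $v_t=l_t(X_t)$, so that $v_0=\alpha$. Variation of constants in \eqref{e:strat} gives
\begin{equation}\label{e:voc}
l_t=e^{-\nu t}v_0\pi_{X_0}+\alpha\int_0^t\nu e^{-\nu(t-s)}v_s\pi_{X_s}\,ds .
\end{equation}
Each $\pi_x$ is positive on $E_r$. By \eqref{e:voc}, $v$ cannot have a first zero, and so $l_t$ is positive on $E_r$. Any affine function $l$ that is positive on $E_r$ satisfies $\sum_i|\partial_il|\le C_G\,l(x)$ for $x\in E$.

The initial cost is therefore at most $\eps C_G\le1-\alpha$. Later costs accrue at a rate of at most
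\[
2\eps C_G\nu v_t=(1-\alpha)\nu v_t=-\dot l_t(X_t).
\]
Hence $\vartheta_t^0-l_t(0)$ is nonnegative at time zero and nondecreasing. It follows that $V_t\ge(1-\eps C_G)v_t\ge v_t/2>0$.

Let $w_t=\log(v_t/G(X_t))$ and $\bar w_t=e^{-\nu t}w_0+\int_0^t\nu e^{-\nu(t-s)}w_s\,ds$. Evaluating \eqref{e:voc} at $X_t$ and using $R\ge0$ and $\alpha\le1$, we get
\[
e^{w_t}\ge\alpha\Big(e^{-\nu t}e^{w_0}+\int_0^t\nu e^{-\nu(t-s)}e^{w_s+R(X_t,X_s)}\,ds\Big).
\]
By Jensen's inequality,
\[
w_t-\bar w_t\ge\log\alpha+\int_0^t\nu e^{-\nu s}R(X_t,X_{t-s})\,ds\ge\log\alpha .
\]
The derivative of $\bar w$ is $\nu(w-\bar w)$. Therefore
\[
w_T\ge w_0+(1+\nu T)\log\alpha+\nu\int_0^T\nu e^{-\nu s}\int_s^TR(X_t,X_{t-s})\,dt\,ds .
\]
The ergodic theorem and Fatou's lemma give $\liminf_Tw_T/T\ge\nu\log\alpha+\nu\E[R(X_\tau,X_0)]$ almost surely. By stationarity, $T^{-1}\log G(X_T)\to0$ in probability. This proves the claim.
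\end{proof}

The next estimate is the only place in the lower bound where the Markov property is essential. Its right-hand side does not involve the drift.

\begin{lem}\label{l:res}
Let $\underline c$ and $\Pi$ be as in Proposition~\ref{p:low}. For $\P\in\Pi$, bounded $f\in C^\infty(F)$ and $\zeta\in C_c^\infty(F;\R^{d+m})$,
\[
\nu\,\E\big[(f(Z_\tau)-f(Z_0))^2\big]\ge\int_F(2\nabla f-\zeta)^\top\underline c\,\zeta\,p-\frac1{2\nu}\int_F\frac{\big(\dv(\underline c\,\zeta p)\big)^2}p .
\]
\end{lem}

\begin{proof}
Let $\P\in\M^c$ have generator $L$, and put $h(z)=\E_z[f(Z_\tau)]$. The function $h$ is bounded and $C^2$, and it solves $Lh=\nu(h-f)$. This follows by exhausting $F$ with smooth domains and using interior Schauder estimates. The local martingale $h(Z)-\int Lh(Z)\,dt$ is bounded on bounded time intervals. It\^o's formula for $h^2$ and stationarity thus give $\Ec(h)=2\nu\int_Fh(f-h)p$. Consequently,
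\[
\nu\,\E\big[(f(Z_\tau)-f(Z_0))^2\big]=2\nu\int_Ff(f-h)p=2\nu\int_F(f-h)^2p+\Ec(h).
\]
Since $c\ge\underline c\ge0$,
\[
\Ec(h)\ge\int_F(2\nabla h-\zeta)^\top\underline c\,\zeta\,p=\int_F(2\nabla f-\zeta)^\top\underline c\,\zeta\,p+2\int_F(f-h)\dv(\underline c\,\zeta p).
\]
Combine the two displays and minimize pointwise over the value of $f-h$.
\end{proof}

Lemma~\ref{l:res} controls squared increments, so we need to bound $R$ from below by a sum of such squares.

\begin{lem}\label{l:nash}
For every compact $K\subset E$ and $\eta\in(0,1/3)$ there is a bounded smooth map $\Phi$ from $E$ to a Euclidean space such that
\[
|\Phi(x')-\Phi(x)|^2\le2R(x',x)\quad\text{on }E\times E,\qquad\nabla\Phi^\top\nabla\Phi\ge(1-3\eta)H\quad\text{on }K.
\]
\end{lem}

\begin{proof}
Both $R$ and $H$ are invariant under translation of their arguments along $U$. Projecting onto $U^\perp$, we may assume that $H$ is positive definite. Freeze $(1-2\eta)H$ on the pieces of a fine partition of unity by squares. This gives finitely many $a_k\in C_c^\infty(E)$ and $\omega_k\in\R^d$ such that $Q=\sum_ka_k^2\omega_k\omega_k^\top$ satisfies
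\[
Q\le(1-\eta)H\ \text{ on }E,\qquad Q\ge(1-3\eta)H\ \text{ on }K.
\]
Following \cite{N}, let $\Phi$ have the components $n^{-1}a_k\cos(n\omega_k^\top x)$ and $n^{-1}a_k\sin(n\omega_k^\top x)$. Then $\nabla\Phi^\top\nabla\Phi=Q+n^{-2}\sum_k\nabla a_k\nabla a_k^\top\ge Q$. With $\Delta=x'-x$ and $C$ independent of $n$,
\begin{equation}\label{e:Phi}
|\Phi(x')-\Phi(x)|\le\min\Big\{(\Delta^\top Q(x)\Delta)^{1/2}+\frac{C|\Delta|}n,\ \frac Cn\Big\}.
\end{equation}
We only need to consider pairs with at least one point in the compact set $K'=\bigcup_k\supp a_k$. Near $K'$, Taylor's formula gives $2R(x',x)=\Delta^\top H(x)\Delta+O(|\Delta|^3)$. So there is a small $\delta>0$ such that, for those pairs,
\begin{equation}\label{e:tay}
2R(x',x)\ge(1-\eta/2)\,\Delta^\top H(x)\Delta\qquad\text{if }|\Delta|\le\delta .
\end{equation}
For large $n$, the first bound in \eqref{e:Phi} settles the case $|\Delta|\le\delta$.

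For the other case, note that $R$ does not decrease when either argument moves away from the other along a ray. In the first argument this holds because $R(\cdot,x)$ has convex sublevel sets and is minimal at $x$. In the second, put $g(t)=G(x'+ta)$. Then $G(x')e^{R(x',x'+ta)}=g(t)-tg'(t)$, which has derivative $-tg''(t)\ge0$.

If $|\Delta|>\delta$, keep a point of the pair that lies in $K'$ and move the other towards it until the distance is $\delta$. By \eqref{e:tay}, $R(x',x)$ is bounded below by a positive constant that does not depend on the pair. For large $n$, the second bound in \eqref{e:Phi} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:low}]
Take $\Phi$ from Lemma~\ref{l:nash} and $\chi\in C_c^\infty(F;[0,1])$. Apply Lemma~\ref{l:res} to each component $f$ of $\Phi$, with $\zeta=\chi\nabla f$, and sum. Together with Lemma~\ref{l:growth}, this gives
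\[
g_\eps(\vartheta^{G,\eps};\P)\ge\nu\log\alpha-\frac C\nu+\frac{\gamma(1-3\eta)}2\int_{K\times D}(2\chi-\chi^2)\tr(c_XH)\,p
\]
for all $\P\in\Pi$, where $C$ depends on neither $\P$ nor $\eps$. Since $\nu=\eps^{-1/2}$ and $\alpha=1-2C_G\eps$, the first two terms vanish as $\eps\downarrow0$. Now let $\chi\uparrow1$, $K\uparrow E$ and $\eta\downarrow0$. The last term tends to $\gamma\,\Gamma(G)$.
\end{proof}

\end{document}
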